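\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eins}{\mathbbm{1}}

\title{A Short Proof of the Scaling Law for Deterministic Identification with Coherent States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the scaling law $\log M_k=k\log k-k\log\log k+O(k)$ stated by Elmas and N\"otzel. It counts the users that can be identified by $k$-mode coherent states at fixed energy per mode, fixed thermal noise and polynomially vanishing errors. One elementary lemma turns an arbitrary packing into a code for heterodyne detection. We also show that the achievability theorem from which the law was originally derived is false as stated when the noise is nonzero. We replace it by a theorem with the same code size and with error exponents of the correct order.
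\end{abstract}

\section{Introduction}

In the identification problem of Ahlswede and Dueck \cite{AD}, a receiver has one message in mind and wants to know whether it is the one that was sent. With a deterministic encoder and a power constraint, $n$ uses of a real Gaussian channel support messages whose length is of order $n\log n$ \cite{SPBD,SPBDfading}.

The prefactor was found only recently. A packing combined with a distance test reaches $1/4$. Boche, Deppe, Mahmoodi and Omidi obtained $3/8$ by placing codewords on nested spheres and testing projections onto the radii \cite{galaxy}. Colomer, Deppe, Boche and Winter refined this construction and reached the optimal value $1/2$, together with the tradeoff between rate and reliability to first order \cite{optimal}. Huffmann and Boche treat Gaussian noise with memory using lattice theory \cite{HB}.

Elmas and N\"otzel \cite{EN} consider a bosonic version, in which each user is called by a $k$-mode coherent state that arrives with thermal noise. Their main result \cite[Theorem~3]{EN} goes beyond first order. It states that, for polynomially vanishing errors, the largest number of users satisfies
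\begin{equation}\label{eq:law}
\log M_k=k\log k-k\log\log k+O(k).
\end{equation}
They derive the lower bound from \cite[Theorem~1]{EN}, which asserts in addition that the error of the first kind is exponentially small in $k$. For nonzero noise that theorem is false (Remark~\ref{rem:false}), so \eqref{eq:law} needs a different argument.

Our idea is to start from an arbitrary packing and deform it. At each of $O(\log k)$ scales we push the cells of a Voronoi partition slightly apart. One use of the pigeonhole principle then selects a large subset in which the points of each cell lie almost on a sphere. On a sphere, projection onto the radius separates a point from all points that are not too close to it. This use of projections is due to \cite{galaxy,optimal}, and finding a sphere by pigeonholing is Behrend's device \cite{Behrend}. The gaps between cells play the role of the padding in Ramsey partitions \cite{MN}, although we create them by moving points instead of discarding them.

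In this way we prove \eqref{eq:law} in full, for every fixed positive energy and every fixed noise level. We also recover the code size of \cite[Theorem~1]{EN} with corrected error bounds. The converse in \cite{EN} is sound, and we include its short argument for completeness.

\section{Model}

Logarithms are natural unless a base is shown. We identify $\mathbb C^k$ with $\mathbb R^{2k}$, write $\langle x,y\rangle$ for the real inner product, and write $B(R)$ for the closed ball of radius $R$ about the origin.

Fix an energy $E>0$ and a noise photon number $N\ge0$. Coherent states $|\alpha\rangle$, $\alpha\in\mathbb C^k$, satisfy $|\langle\alpha|\beta\rangle|^2=e^{-\|\alpha-\beta\|^2}$. On input $\alpha$ the channel outputs $S_0^k(\alpha)=|\alpha\rangle\langle\alpha|$ if $N=0$, and otherwise the displaced thermal state
\begin{equation}\label{eq:mixture}
S_N^k(\alpha)=\int g_\alpha(z)\,|z\rangle\langle z|\,dz,
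\quad
g_\alpha(z)=\frac{e^{-\|z-\alpha\|^2/N}}{(\pi N)^k}.
\end{equation}

\begin{definition}[Code]
A $(k,M,\lambda_1,\lambda_2)$ code, where $\lambda_1,\lambda_2\in[0,1]$, is a list of signatures $\alpha_1,\dots,\alpha_M\in B(\sqrt{kE})$ and operators $0\le\Pi_m\le\eins$ such that, for all $m$ and all $m'\ne m$,
\begin{equation}
\tr[S_N^k(\alpha_m)\Pi_m]\ge1-\lambda_1,
\quad
\tr[S_N^k(\alpha_{m'})\Pi_m]\le\lambda_2.
\end{equation}
\end{definition}

Let $M^*(k,\lambda)$ be the largest size of a code with $\lambda_1,\lambda_2\le\lambda$. The capacity $C_{ID}$ is the supremum of $\liminf_k\log M_k/(k\log k)$ over sequences of codes whose errors tend to zero.

Heterodyne detection is the POVM $\pi^{-k}|z\rangle\langle z|\,dz$. By the overlap formula and \eqref{eq:mixture}, its outcome on $S_N^k(\alpha)$ is $Z=\alpha+W$, where $W$ has independent centered Gaussian real coordinates of variance $(N+1)/2$. The Gaussian tail bound gives
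\begin{equation}\label{eq:tail}
\mathbb P\bigl(\langle u,W\rangle\ge s\bigr)\le\tfrac12e^{-s^2/(N+1)}
\qquad(\|u\|\le1,\ s>0).
\end{equation}

A set is \emph{$r$-separated} if its distinct points are at distance at least $r$. We use two volume bounds. A maximal $1$-separated subset of $B(R)$ has at least $R^{2k}$ points, because the unit balls around them cover $B(R)$. An $r$-separated subset of $B(R)$ has at most $(1+2R/r)^{2k}$ points, because the open balls of radius $r/2$ around them are disjoint and lie in $B(R+r/2)$.

\section{Result and Sketch of Proof}

\begin{theorem}[Multi-user identification bound]\label{thm:main}
Fix $E>0$ and $N\ge0$. There is a constant $c>0$ such that, for every $k\in\mathbb N$ and every $\rho>0$ with $2\rho\le\sqrt{kE}$, some code satisfies
\begin{equation}
M\ge\left(\frac{kE}{4\rho^2}\right)^k,
\qquad
\lambda_1,\lambda_2\le e^{-c\rho^2}.
\end{equation}
Its tests use only heterodyne detection and classical processing. For those $k$ with $4kE\le16^{\sqrt k}$, one can take $c=2^{-20}/(N+1)$.
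\end{theorem}

The matching upper bound is \cite[Theorem~2]{EN}, with slightly sharper constants.

\begin{theorem}[Converse bound]\label{thm:converse}
For $0<\lambda<1/2$,
\begin{equation}
M^*(k,\lambda)\le
\left(1+\frac{2\sqrt{kE}}{\sqrt{(2N+1)\log\frac1{4\lambda(1-\lambda)}}}\right)^{2k}.
\end{equation}
\end{theorem}

In the presence of noise, $\rho^2$ is the right order for both exponents in Theorem~\ref{thm:main}. The next statement is proved in Section~\ref{sec:lower} and is not used for the scaling law. It is a bosonic counterpart of \cite[Theorem~3]{tradeoff}.

\begin{proposition}\label{prop:lower}
Let $N>0$ and $0<4\rho\le\sqrt{kE}$. Every code with $M\ge(kE/(4\rho^2))^k$ satisfies
\begin{equation}\label{eq:lower}
\lambda_1\ge(1-\lambda_2)^2e^{-128\rho^2/N},
\end{equation}
and also the same inequality with $\lambda_1$ and $\lambda_2$ exchanged.
\end{proposition}

\begin{remark}\label{rem:false}
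At this code size, \cite[Theorem~1]{EN} asserts $\lambda_1\le2^{-k\Lambda}$ and $\lambda_2\le e^{-4\rho^2\Theta}$. Here $\Lambda$ and $\Theta$ depend only on $N$ and a threshold parameter $\delta$, and both are positive when $N,\delta>0$. If $1\le\rho^2=o(k)$, the second bound and \eqref{eq:lower} force $\lambda_1\ge e^{-o(k)}$, which contradicts the first bound for large $k$. Thus the assertion fails for all fixed $N,\delta>0$, whatever signatures and tests are chosen. This includes the case $\rho^2=\gamma\log k$ from which \eqref{eq:law} is derived in \cite{EN}.
\end{remark}

Theorem~\ref{thm:main} rests on the following lemma. It gives every signature a short list of directions that together separate it from all other signatures.

\begin{lemma}\label{lem:key}
Let $R\ge1$ and $J=4+\lceil\log_4R\rceil$, and let $X\subseteq B(R)$ be nonempty and $1$-separated. There are $M\ge2^{-J^2}|X|$ points $v_1,\dots,v_M\in B(2^7R)$ and vectors $u_{m,0},\dots,u_{m,J-1}\in B(1)$ such that, whenever $m\ne m'$,
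\begin{equation}\label{eq:margin}
\langle u_{m,j},v_m-v_{m'}\rangle\ge2^{j-2}
\quad\text{for some }0\le j<J.
\end{equation}
\end{lemma}

User $m$ will compare the heterodyne outcome with its own signature along these $J$ directions. Each comparison sees only one-dimensional noise. The margins double from one direction to the next, so the error bound does not depend on $J$.

\section{Codes from Arbitrary Packings}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
\emph{Moving the points.} For $x\in X$ put $x_0=x$. For $j=0,\dots,J-1$ in turn, choose a maximal $8^j$-separated subset $Q_j$ of $\{x_j:x\in X\}$, let $q_j(x)$ be a point of $Q_j$ nearest to $x_j$, and set
\begin{equation}\label{eq:move}
x_{j+1}=x_j+2^{2-j}q_j(x),
\qquad
u_j(x)=\frac{x_j-q_j(x)}{8^j}.
\end{equation}
Maximality gives $\|u_j(x)\|<1$. Step $j$ multiplies the largest norm by at most $1+2^{2-j}$, and
\[
\prod_{j\ge0}(1+2^{2-j})\le5\cdot3\cdot2\cdot e<2^7.
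\]
Hence $\|x_J\|<2^7R$ for all $x$.

Suppose that $a=q_j(x)$ and $b=q_j(y)$ differ. Adding $\|x_j-a\|^2\le\|x_j-b\|^2$ and $\|y_j-b\|^2\le\|y_j-a\|^2$ gives $\langle x_j-y_j,a-b\rangle\ge0$. Therefore
\begin{equation}\label{eq:gap}
\|x_{j+1}-y_{j+1}\|\ge2^{2-j}\|a-b\|\ge4^{j+1}.
\end{equation}

\emph{Selecting the code.} Label each $x\in X$ by the $J$ integers
\[
\bigl\lfloor2^{2j+1}\|u_j(x)\|^2\bigr\rfloor,\qquad0\le j<J.
\]
There are at most $\prod_{j<J}2^{2j+1}=2^{J^2}$ labels. Keep the points $x$ that carry a most frequent label. Their final positions $x_J$ are the $v_m$, and their vectors $u_j(x)$ are the $u_{m,j}$.

\emph{Checking the margin.} Let $x\ne y$ be kept, and let $j\le J$ be the \emph{last} index with $\|x_j-y_j\|\ge4^j$. It exists because $\|x_0-y_0\|\ge1$, and $j<J$ because $\|x_J-y_J\|<2^8R\le4^J$. By \eqref{eq:gap} and the choice of $j$, we have $q_i(x)=q_i(y)$ for all $j\le i<J$. With $u=u_j(x)$ and $u'=u_j(y)$, it follows that
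\[
x_J-y_J=x_j-y_j=8^j(u-u'),
\]
and in particular $\|u-u'\|\ge2^{-j}$. Since the labels agree,
\begin{align*}
2\langle u,u-u'\rangle&=\|u-u'\|^2+\|u\|^2-\|u'\|^2\\
&\ge2^{-2j}-2^{-2j-1}=2^{-2j-1}.
\end{align*}
Multiplying by $8^j/2$ gives $\langle u,x_J-y_J\rangle\ge2^{j-2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Write $p=e^{-c\rho^2}$. If $p\ge1/2$, the tests $\Pi_m=\eins/2$ work for any number of users. Only finitely many $k$ violate $4kE\le16^{\sqrt k}$. For these, $\rho^2\le kE/4$ is bounded, so a small enough $c$ ensures $p\ge1/2$. It thus suffices to treat the case
\[
4kE\le16^{\sqrt k},\qquad c=\frac{2^{-20}}{N+1},\qquad p<\tfrac12 .
\]

Apply Lemma~\ref{lem:key} with $R=\sqrt{kE}/\rho$ to a maximal $1$-separated subset of $B(R)$. Since $p<1/2$ implies $\rho\ge2^9$, we have $4^J<2^{10}R\le2\sqrt{kE}\le4^{\sqrt k}$. Hence $J^2\le k$, and
\[
M\ge2^{-k}R^{2k}\ge\left(\frac{kE}{4\rho^2}\right)^k.
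\]

Take the signatures $\alpha_m=2^{-7}\rho\,v_m\in B(\sqrt{kE})$ and the thresholds $\tau_j=2^{j-10}\rho$. User $m$ accepts the heterodyne outcome $Z$ if and only if
\begin{equation}\label{eq:test}
\langle u_{m,j},\alpha_m-Z\rangle\le\tau_j
\quad\text{for all }0\le j<J.
\end{equation}
Note that $e^{-\tau_j^2/(N+1)}=p^{4^j}$. If $Z=\alpha_m+W$, then by \eqref{eq:tail} the probability of rejection is at most
\[
\frac12\sum_{j\ge0}p^{4^j}\le\frac{p}{2(1-p)}\le p.
\]
If $Z=\alpha_{m'}+W$ with $m'\ne m$, then \eqref{eq:margin} provides an index $j$ with $\langle u_{m,j},\alpha_m-\alpha_{m'}\rangle\ge2\tau_j$. Acceptance then requires $\langle u_{m,j},W\rangle\ge\tau_j$, which has probability at most $p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
We follow \cite{EN}. The fidelity $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1^2$ satisfies $F\le1-\frac14\|\sigma-\sigma'\|_1^2$ \cite{FvdG}. By the one-mode formula of \cite{Scutaru} and multiplicativity,
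\[
F\bigl(S_N^k(\alpha),S_N^k(\beta)\bigr)=e^{-\|\alpha-\beta\|^2/(2N+1)}.
\]
For $m\ne m'$, the test $\Pi_m$ shows that $\frac12\|S_N^k(\alpha_m)-S_N^k(\alpha_{m'})\|_1\ge1-2\lambda$. The fidelity of these two states is therefore at most $4\lambda(1-\lambda)$, that is,
\[
\|\alpha_m-\alpha_{m'}\|^2\ge(2N+1)\log\frac1{4\lambda(1-\lambda)}.
\]
The upper volume bound in $B(\sqrt{kE})$ finishes the proof.
\end{IEEEproof}

\section{Near-$k\log k$ Scaling}

\begin{theorem}[Scaling law]\label{thm:law}
Fix $E>0$ and $N\ge0$. Uniformly for $e^{-k}\le\lambda\le1/8$,
\begin{equation}\label{eq:general}
\log M^*(k,\lambda)=k\log k-k\log\log\frac1\lambda+O(k).
\end{equation}
In particular, if $k^{-a}\le\delta_k\le k^{-b}$ for constants $a\ge b>0$ and all large $k$, then
\[
\log M^*(k,\delta_k)=k\log k-k\log\log k+O(k).
\]
\end{theorem}

\begin{IEEEproof}
Put $L=\log(1/\lambda)$. We claim that
\begin{equation}\label{eq:sandwich}
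\left(\frac{cE}{4}\cdot\frac kL\right)^k
\le M^*(k,\lambda)\le
\left(\bigl(1+2\sqrt{3E}\bigr)^2\,\frac kL\right)^k.
\end{equation}
The lower bound is Theorem~\ref{thm:main} with $\rho^2=L/c$. If this $\rho$ violates $2\rho\le\sqrt{kE}$, the left side is less than $1$ and the bound is trivial. The upper bound follows from Theorem~\ref{thm:converse}, because $k/L\ge1$ and $\log\frac1{4\lambda(1-\lambda)}\ge L-\log4\ge L/3$.

Taking logarithms in \eqref{eq:sandwich} gives \eqref{eq:general}. For $\lambda=\delta_k$ we have $\log L=\log\log k+O(1)$.
\end{IEEEproof}

\begin{corollary}
For all $E>0$ and $N\ge0$, we have $C_{ID}=1$.
\end{corollary}

\begin{IEEEproof}
Use \eqref{eq:general} with $\lambda=1/k$ for achievability and with $\lambda=1/8$ for the converse.
\end{IEEEproof}

\section{Comparison to Earlier Constructions}

The receiver in \cite{EN} undoes its own displacement and accepts if it counts at most $k(N+\delta)$ photons. If a signature at distance $r$ was sent, the count has mean $kN+r^2$ and variance $kN(N+1)+(2N+1)r^2$. For fixed $\delta>0$ and $r^2=o(k)$, Chebyshev's inequality shows that this wrong signature is accepted with probability tending to one. The step that fails there is thus the lower-tail estimate in \cite[Lemma~2]{EN}.

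For $N>0$ the problem contains the classical one. By \eqref{eq:mixture}, a test $\Pi$ acts as the randomized decision rule $z\mapsto\langle z|\Pi|z\rangle$ on $2k$ uses of a real Gaussian channel with noise variance $N/2$. Any proof of \eqref{eq:law} therefore also achieves the prefactor $1/2$ on that channel, with randomized decisions allowed. This makes \cite{optimal} the natural benchmark.

The code in \cite{optimal} is built from the outside in. Each layer is a spherical code in a subspace orthogonal to earlier test directions. The analysis counts the points of each layer, bounds the effect of inner layers on outer projections, and adds up the rates of the layers. Lemma~\ref{lem:key} needs no spherical codes, subspaces or interference estimates. A single volume bound supplies all the points, and the difference $x_j-y_j$ is exactly preserved from the relevant scale onward. The conclusion is also more precise, since a first-order result does not determine the term $-k\log\log k$.

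We compare with \cite{HB} only through its stated conclusions. That work covers more general noise and input constraints and draws on results from lattice theory. No such results are needed here.

\section{Discussion}

The remainder in Theorem~\ref{thm:law} is $O(k)$ because the step sizes in \eqref{eq:move} are summable. Losing a fixed factor in the radius at every scale would cost order $k$ in $\log M$ each time. Here all scales together lose one such factor, and the pigeonhole step costs only $O(\log^2k)$.

Since Theorem~\ref{thm:converse} allows arbitrary quantum tests, heterodyne detection is optimal up to $O(k)$ in $\log M$ throughout the range of Theorem~\ref{thm:law}. We have not optimized the constant $c$, and we do not claim the value $4\Theta$ of \cite{EN} for the error of the second kind. The coefficient of the linear term in \eqref{eq:general} is not determined by our argument.

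\section{Conclusion}

A deformed packing, one pigeonhole step and a scalar Gaussian tail bound prove the achievability part of \eqref{eq:law} for every fixed $E>0$ and $N\ge0$. The scaling law and the capacity stated in \cite{EN} are therefore correct. For $N>0$, the exponentially small error of the first kind claimed there cannot be attained at this code size.

\section{Error Lower Bounds}\label{sec:lower}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
We have $M\ge4^k\ge2$. If all distances between signatures exceeded $8\rho$, the upper volume bound would give
\[
M<\left(1+\frac{\sqrt{kE}}{4\rho}\right)^{2k}\le\left(\frac{\sqrt{kE}}{2\rho}\right)^{2k},
\]
contrary to the hypothesis. So there are $m\ne m'$ such that $\alpha=\alpha_m$ and $\beta=\alpha_{m'}$ satisfy $\|\alpha-\beta\|\le8\rho$.

Let $f(z)=\langle z|(\eins-\Pi_m)|z\rangle\in[0,1]$. By \eqref{eq:mixture}, $\int fg_\alpha\le\lambda_1$ and $\int fg_\beta\ge1-\lambda_2$. Completing the square gives $\int g_\beta^2/g_\alpha=e^{2\|\alpha-\beta\|^2/N}$. By the Cauchy--Schwarz inequality and $f^2\le f$,
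\[
(1-\lambda_2)^2\le\int f^2g_\alpha\cdot\int\frac{g_\beta^2}{g_\alpha}
\le\lambda_1e^{128\rho^2/N}.
\]
For the second inequality, replace $f$ by $1-f$ and exchange $\alpha$ and $\beta$.
\end{IEEEproof}

\end{document}
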